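# REMOVING THE DRIFT CONSTANT FROM THE RATE OF CONVERGENCE UNDER AN ASYMMETRIC DOEBLIN CONDITION

Claude

*Autonomous unpublished manuscript*

SUMMARY

Let $P$ be a Markov kernel with $PV\le\lambda V+b\mathbb 1_C$. Suppose that $P^m(x,\cdot)$ and $P^m(x',\cdot)$ share a mass $\epsilon$ whenever $x\in C$ and $x'\in D$, where $D\supseteq C$ and $V\ge 2b/(1-\lambda)$ outside $D$. From such data, Fort (2002) computed a geometric rate of convergence whose exponent tends to zero like $1/\ln b$. We prove that, whatever the value of $b$, the exponent is at least a universal multiple of
$$\frac{\epsilon^2(1-\lambda)}{\epsilon+m(1-\lambda)},$$
both in total variation norm and in $V$-norm. For $\lambda\ge1/2$, $b\ge2$, $\epsilon\le1/2$ and all $m$, finite examples show that the better of the two exponents is optimal up to a universal factor. Two further examples show that the new rate cannot be obtained from Fort's coupling time, and that it fails for time-inhomogeneous chains.

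*Mathematics Subject Classification:* 60J05, 60J10, 15B51.

*Keywords:* $V$-geometric ergodicity, computable bounds, local Doeblin condition, worst-case rate.

## 1. INTRODUCTION

Let $P$ be a Markov kernel on a measurable space $\mathcal X$, and let $(\Phi_n)$ be the associated chain. For a signed measure $\mu$, put $\|\mu\|_V:=\sup_{|f|\le V}|\mu(f)|$ and $\|\mu\|_{\rm TV}:=\|\mu\|_1$. We study the exponent
$$\gamma(P):=\inf_{x,x'}\ \liminf_n\ -\frac1n\ln\|P^n(x,\cdot)-P^n(x',\cdot)\|_{\rm TV}$$
under the two conditions of Fort (2002).

**A1** There are measurable sets $C\subseteq D$, an integer $m\ge1$ and $\epsilon\in(0,1]$ such that the measure $P^m(x,\cdot)\wedge P^m(x',\cdot)$ has mass at least $\epsilon$ for all $(x,x')\in\Delta:=(C\times D)\cup(D\times C)$.

**A2** There are a measurable $V:\mathcal X\to[1,\infty)$, $\lambda\in(0,1)$ and $0<b<\infty$ such that
$$PV\le\lambda V+b\mathbb 1_C,\qquad \beta_*^{-1}:=\lambda+\frac bd<1,\qquad\text{where } d:=\inf_CV+\inf_{D^c}V. \tag{1}$$

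If $D=\mathcal X$, then $d=\infty$. Fort also assumes irreducibility, aperiodicity and $\sup_DP^mV<\infty$. Our proofs do not use these properties, and our time-homogeneous examples have them. Throughout,
$$\delta:=1-\lambda,\qquad \delta_*:=1-\beta_*^{-1}=\delta-\frac bd,\qquad B:=\lambda^m+b\,\frac{1-\lambda^m}{\delta}.$$

For $\epsilon<1$ and $b\ge1$, Corollary 4 of Fort (2002) gives
$$\|P^n(x,\cdot)-P^n(x',\cdot)\|_{\rm TV}\le2\beta_*^{-\tau(n-m+1)}\Big(\frac{V(x)+V(x')}2\Big)^{\tau}, \tag{2}$$
with
$$\tau:=\min\Big\{1,\frac{-\ln(1-\epsilon)}{\ln(\beta_*^mJ)}\Big\},\qquad J:=\frac{B-\epsilon}{1-\epsilon}. \tag{3}$$
Her constant $J$ is a supremum over $\Delta$, which we have replaced by the upper bound that A2 provides. Thus $\gamma(P)\ge\gamma_F:=\tau\ln\beta_*$. For fixed $\epsilon,m,\lambda,\beta_*$, this exponent decays like $1/\ln b$. The dependence matters for exponential drift functions, where $\ln b$ may grow with the dimension.

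The logarithm has a simple origin: the drift inequality allows excursions from $C$ of length about $(\ln b)/\delta$. It also appears in the coupling bounds of Rosenthal (1995), Roberts and Tweedie (1999) and Douc et al. (2004), and in the bounds of Baxendale (2005) and Jerison (2019) for reversible chains. When only $C$ is assumed small, Qin and Hobert (2021, Theorem 5) showed that it is unavoidable. At the other extreme, when a whole large level set of $V$ is small, Hairer and Mattingly (2011, Theorem 1.3) avoid it by rescaling $V$.

Condition A1 assumes nothing directly about two points of $D\setminus C$. If $\epsilon>1/2$, the triangle inequality gives their $m$-step laws a common mass $2\epsilon-1$. If $\epsilon\le1/2$, these laws may be mutually singular, and the rescaling argument does not apply.

We show that the logarithm can nevertheless be removed, and we determine what replaces it. Informally, a long excursion must cross many levels of $V$, and A1 forces $P^m(a,\cdot)$, for $a\in C$, to put mass near the destination of each level. Hence, if visits to $C$ are rare, each visit spreads much more mass than the $\epsilon$ credited to it by the coupling.

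The results are stated in Section 2. Section 3 contains the examples. The main bound is proved in Section 4, and the remaining statements in Section 5.

## 2. STATEMENTS OF THE RESULTS

### 2.1. A rate in total variation norm

Define
$$r:=10^{-4}\,\frac{\epsilon^2\delta_*}{\epsilon+m\delta},\qquad U(x,x'):=1+\frac{V(x)+V(x')}{d}. \tag{4}$$

**Theorem 1.** *Assume A1-2. For every measurable $g:\mathcal X\to[0,1]$ and all $x,x'$,*
$$\sum_{n\ge0}(1-r)^{-n}\big(P^ng(x)-P^ng(x')\big)^2\le\frac{U(x,x')}r. \tag{5}$$
*Consequently $\gamma(P)\ge r/2$ and, for all $n\ge0$,*
$$\|P^n(x,\cdot)-P^n(x',\cdot)\|_{\rm TV}\le2\sqrt{U(x,x')/r}\ (1-r)^{n/2}. \tag{6}$$

The constant $b$ enters the rate only through $b/d$, that is, through the size required of $D$. If $d\ge2b/\delta$, then $\delta_*\ge\delta/2$ and the rate is uniform in $b$. If $D=\mathcal X$, then $U=1$ and neither $b$ nor $V$ appears in (6).

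For matrices, the result takes a form with no drift function. It is a one-sided version of the Markov–Dobrushin bound, which requires all pairs of rows to overlap.

**Corollary 2.** *Let $P$ be a finite stochastic matrix and $C$ a nonempty set of indices. Suppose that $\sum_yP(x,y)\wedge P(x',y)\ge\epsilon>0$ for all $x\in C$ and all $x'$, and that the principal submatrix indexed by $C^c$ has spectral radius $\lambda_0<1$. Then every eigenvalue $z\ne1$ of $P$ satisfies*
$$|z|^2\le1-10^{-4}\,\frac{\epsilon^2(1-\lambda_0)}{\epsilon+1-\lambda_0}.$$

For instance, if $C$ meets every cycle of the transition graph, then $\lambda_0=0$. The spectral gap is then at least of order $\epsilon^2$, whatever the size of the matrix. Section 3.1 shows that this order is attained.

**Remark 3.** Under A1-2, let $\pi$ be an invariant probability with $\pi(V)<\infty$. Then (1) gives $\pi(V)\le b/\delta<d$, and integrating (6) yields
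$$\|P^n(x,\cdot)-\pi\|_{\rm TV}\le2\sqrt{(2+V(x)/d)/r}\ (1-r)^{n/2}.$$

### 2.2. A rate in $V$-norm

The same rate holds in $V$-norm, with $b$ as a multiplicative constant.

**Corollary 4.** *Assume A1-2. For all $x,x'$ and $n\ge0$,*
$$\|P^n(x,\cdot)-P^n(x',\cdot)\|_V\le\lambda^n\big(V(x)+V(x')\big)+\frac{4b}{\delta}\sqrt{U(x,x')/r}\ (1-r)^{n/2}.$$

### 2.3. The worst-case rate

Let $\Gamma(\lambda,b,\epsilon,m)$ be the infimum of $\gamma(P)$ over all kernels that satisfy A1-2 with these constants and with $d\ge2b/\delta$. It is the best exponent that can be deduced from these data, in the sense of Qin and Hobert (2021).

**Theorem 5.** *Let $1/2\le\lambda<1$, $b\ge2$, $0<\epsilon\le1/2$ and $m\ge1$. Put*
$$\Lambda:=\min\Big\{m\delta+\ln B,\ 1+\frac{m\delta}{\epsilon}\Big\}.$$
*Then*
$$\frac1{40000}\,\frac{\epsilon\delta}{\Lambda}\ \le\ \Gamma(\lambda,b,\epsilon,m)\ \le\ 42\,\frac{\epsilon\delta}{\Lambda}.$$
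*The upper bound is witnessed by a finite, irreducible, aperiodic chain with $D=\mathcal X$.*

In this range, $\gamma_F$ is of order $\epsilon\delta/(m\delta+\ln B)$. Fort's exponent therefore has the optimal order exactly when $\ln B=O(1+m\delta/\epsilon)$. Beyond that point, it can be improved by an unbounded factor. For $m=1$ and $b\ge3$, the theorem gives three regimes:
$$\Gamma\asymp\begin{cases}\epsilon\delta&\text{if }\delta\le\epsilon,\\ \epsilon^2&\text{if }\epsilon\le\delta\le\epsilon\ln b,\\ \epsilon\delta/\ln b&\text{if }\delta\ge\epsilon\ln b.\end{cases}$$

The numerical constants have not been optimized, so (6) improves on (2) numerically only when $\ln b$ is very large. Theorem 5 concerns the exponent only. The factor $r^{-1/2}$ in (6) costs a logarithm in the mixing time, and we do not know whether it is needed.

## 3. EXAMPLES

In all the examples $D=\mathcal X$, so that $\beta_*=1/\lambda$.

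### 3.1. Three slow chains

Let the parameters be as in Theorem 5, and put
$$L:=\Big\lfloor\min\Big\{\frac{\ln B}{\ln(1/\lambda)},\ \frac m{2\epsilon}\Big\}\Big\rfloor,\qquad\ell:=m+L.$$

**Proposition 6.** *There are finite, irreducible, aperiodic kernels satisfying A1-2 with these parameters such that, respectively,*

1. $\gamma(P)\le2\epsilon/m$;
2. $\gamma(P)\le8\epsilon\delta$, *provided that* $\delta\le1/4$;
3. $\gamma(P)\le16\epsilon/\ell$, *provided that* $L\ge2m$.

*Proof.* The states are pairs $(i,\eta)$ with $\eta=\pm1$. Each kernel commutes with the change of sign, and $V$ depends only on $i$. Suppose that $f(i,\eta)=\eta\varphi(i)$ is an eigenfunction with eigenvalue $z>0$. Then $P^nf(i,1)-P^nf(i,-1)=2z^n\varphi(i)$, so $\gamma(P)\le-\ln z$. Irreducibility and aperiodicity will be clear from the transitions.

(1) Take two states, $C=\mathcal X$ and $V=1$. The sign changes with probability $p\in(0,1/2)$, where $(1-2p)^m=1-\epsilon$. Then A1-2 hold and $z=(1-\epsilon)^{1/m}$.

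(2) Take $i\in\{0,1\}$, $C=\{i=0\}$ and $V=1+i$.

- From $(0,\eta)$, go to $(1,-\eta)$ with probability $\epsilon$, and otherwise to $(1,\eta)$.
- From $(1,\eta)$, go to $(0,\eta)$ with probability $2\delta$, and otherwise stay.

Then $PV=\lambda V$ off $C$, and $PV=2\le\lambda+b$ on $C$. A row indexed by $C$ gives mass at least $\epsilon$ to each of $(1,\pm1)$, and every row gives mass at least $1/2$ to one of them. So A1 holds at lag 1, and hence at lag $m$.

The largest eigenvalue on odd functions satisfies $z\ge1-2\delta$ and $(1-z)(z+2\delta)=4\epsilon\delta$. Hence $1-z\le4\epsilon\delta\le1/2$ and $-\ln z\le8\epsilon\delta$.

(3) We start from a deterministic cycle, as in Qin and Hobert (2021), and add a sign and random restarts. Since $L\ge2m$, we have $\epsilon\le1/4$. Define $p\in(0,1/2)$ by $(1-2p)^m=1-2\epsilon$. Then $2pm\le-\ln(1-2\epsilon)\le4\epsilon$, so $pL\le1$. Take $i\in\{0,\dots,\ell-1\}$, with addition modulo $\ell$, and $C=\{i<m\}$.

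- If $i<2m$, go from $(i,\eta)$ to each of $(0,\pm1)$ with probability $p$, and otherwise to $(i+1,\eta)$.
- If $i\ge2m$, go from $(i,\eta)$ to $(0,\eta)$ with probability $p$, and otherwise to $(i+1,\eta)$.

*Drift.* Set $V(i)=\lambda^i+b(1-\lambda^i)/\delta$ for $i<m$, and $V(i)=\lambda^{i-\ell}$ for $i\ge m$. The minimum of $V$ is $V(0)=1$, and $V(m)=\lambda^{-L}\le B=\lambda V(m-1)+b$. Therefore $PV(i)\le V(i+1)\le\lambda V(i)+b\mathbb 1_{i<m}$.

*Overlap.* For $0\le j<m$, put $q_j:=p(1-2p)^j$. These numbers sum to $\epsilon$. Consider a restart at step $m-j$ followed by $j$ forward moves. From any starting point, this shows that the two states $(j,\pm1)$ have total mass at least $q_j$ at time $m$. From a point of $C$, the first $m$ steps are all taken from $\{i<2m\}$, so each of the two states has mass at least $q_j$. Summing over $j$ gives A1.

*Eigenvalue.* On odd functions, the restarts from $\{i<2m\}$ cancel. Thus $P$ acts as an irreducible nonnegative matrix in which these restarts are replaced by killing. Let $z$ be its Perron root. Decomposing at the first return to $0$ gives
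$$1=(1-2\epsilon)^2\,\mathbb E[z^{-R}],\qquad R:=2m+\min\{Y,\ell-2m\},$$
where $Y$ is geometric on $\{1,2,\dots\}$ with parameter $p$. Since $p(\ell-2m)\le1$,
$$\mathbb ER\ge2m+\sum_{j=0}^{\ell-2m-1}(1-pj)\ge\ell/2.$$
Jensen's inequality gives $-\ln z\le-2\ln(1-2\epsilon)/\mathbb ER\le16\epsilon/\ell$. $\square$

For $m=1$, $\epsilon\le1/4$ and $b$ large, the third chain has an eigenvalue $z\in[\exp(-32\epsilon^2),1)$, and $C$ meets all its cycles. This is the sharpness announced after Corollary 2.

### 3.2. The coupling time is too long

For $m=1$, Fort's coupling tosses a coin with success probability $\epsilon$ at each visit of the pair to $\Delta$. On a success, both copies move to one point, drawn from a normalized common minorant of mass $\epsilon$. On a failure, they move according to the residual laws. Let $T$ be the time of the first successful move.

We allow any choice of minorants, and any Markovian coupling of the residual laws and of the moves off $\Delta$. Even the exact law of $T$ then misses the rate of Theorem 1 by a factor of order $\epsilon$.

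**Proposition 7.** *Let $k\ge4$ be an integer, $\epsilon=1/k$ and $\delta\le\epsilon$. There are a finite chain and a set $C$ satisfying A1-2 with $m=1$, $b=2^k$ and $D=\mathcal X$, such that $\gamma(P)\ge\epsilon\delta/40000$, whereas for every such coupling and every initial pair,*
$$\mathbb P(T>n)\ge\tfrac14\exp(-16\epsilon^2\delta n).$$

*Proof.* On $\{0,\dots,k\}$, let $C=\{0\}$ and $V(j)=2^j$. For $j\ge1$, set
$$P(0,j)=1/k,\qquad P(j,j-1)=2\delta,\qquad P(j,j)=1-2\delta.$$
Then A1-2 hold, and the bound on $\gamma(P)$ follows from Theorem 1.

Let $\mathbb E^*$ refer to the pair process in which all tosses fail, and let $N_n$ count its visits to $\Delta$ before time $n$. Conditioning on each toss gives $\mathbb P(T>n)=\mathbb E^*(1-\epsilon)^{N_n}$, as in Douc et al. (2004, Lemma 1).

In this process, each transition law of either coordinate is at most $P(j,\cdot)/(1-\epsilon)$. Its mean increment is therefore at least $-3\delta$ from $j\ge1$, and at least $k/2$ from $0$. Its total displacement is at most $k$. So it visits $0$ at most $2+6\epsilon\delta n$ times in expectation before time $n$, and $\mathbb E^*N_n\le4+12\epsilon\delta n$. We conclude by Jensen's inequality, using $(1-\epsilon)^4\ge1/4$ and $-\ln(1-\epsilon)\le4\epsilon/3$. $\square$

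### 3.3. Time-inhomogeneous chains

For $m=1$, the proof of (2) applies unchanged to products of kernels that satisfy A1-2 with the same data (see Section 5.2). For such products, $\gamma_F$ can be attained exactly.

**Proposition 8.** *Let $m=1$, $\epsilon\le1/3$ and $b\ge1$, and suppose that $J=\lambda^{-k}$ for an integer $k\ge1$. There is a periodic sequence of kernels on a finite set, all satisfying A1-2 with the same $V$ and $C$ and with $D=\mathcal X$, for which the distance between the laws started at two suitable points decays with exponent exactly $\gamma_F$.*

*Proof.* The states are $(i,\eta)$, with $i$ taken modulo $k+1$ and $\eta=\pm1$. Let $C=\{i=0\}$, $V(0)=1$ and $V(i)=\lambda^{i-k-1}$ for $1\le i\le k$. At a time congruent to $i$, use the following moves.

- If $i=0$, send $(0,\eta)$ to $(1,\eta)$ with probability $1-\epsilon$, and otherwise to $(0,1)$.
- If $i\ne0$, send $(i,\eta)$ to $(i+1,\eta)$. Send $(0,\eta)$ to each of $(i+1,1)$, $(i+1,-1)$ and $(0,1)$ with probability $1/3$, adding the probabilities if two destinations coincide.
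- In both cases, send all remaining states to $(0,1)$.

A1 is immediate. The mean of $V$ after one step is at most $\lambda V$ off $C$, and at most $(1-\epsilon)\lambda^{-k}+\epsilon=\lambda+b$ on $C$. At time $n$, the difference of the laws started at $(0,\pm1)$ consists of the masses $\pm(1-\epsilon)^{\lceil n/(k+1)\rceil}$ at $(n,\pm1)$. The exponent is $-\ln(1-\epsilon)/(k+1)=\gamma_F$. $\square$

## 4. PROOFS: THE MAIN BOUND

Section 4.1 turns $V$ into a bounded drift function whose range is the mass of a prescribed measure. Section 4.2 represents the whole sequence $(P^kg)_{k\ge0}$ as one Hilbert-valued function, which is where time homogeneity is used. Section 4.3 combines the two through a maximum principle for $\bar P:=P\otimes P$.

The bivariate drift inequality is that of Fort (2002, Proposition 2). Giving it a small weight is the device of Hairer and Mattingly (2011). Sums of squares along an orbit are a classical tool in stability theory (Datko, 1970). For a different use of the two-point motion, in $L^2$, see Eberle and Lörler (2026).

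We write $(\varphi\oplus\varphi)(x,x'):=\varphi(x)+\varphi(x')$ and
$$\sigma_C:=\inf\{n\ge0:\Phi_n\in C\},\qquad h(y):=\mathbb P_y(\sigma_C<m),\qquad\psi(t):=t\min\{t,1-\lambda^m\}.$$

### 4.1. A bounded drift function

**Lemma 9.** *Suppose that $PV\le\lambda V$ on $C^c$. For a finite measure $\mu$, define*
$$W(y):=\int\frac{V(y)}{V(y)+V(z)}\,\mu(dz),\qquad\omega(y):=\big(P^m(y,\cdot)\wedge\mu\big)(\mathcal X).$$
*Then $0\le W\le\mu(\mathcal X)$ and*
$$W-P^mW\ge\tfrac18\psi(\omega)-\tfrac54\mu(\mathcal X)\,h. \tag{7}$$

*Proof.* For $u,t>0$, put
$$\alpha(u):=\frac u{(1+u)^2},\qquad\kappa(u,t):=\alpha(u)\Big(1+\frac{(t-1)^2}{t+u}\Big).$$
We first show that
$$\kappa(u,t)+\kappa(t,u)\ge\tfrac12\qquad\text{if }u,t\le1\text{ or }u,t\ge1. \tag{8}$$
Since $u+t+(t-1)^2=u^2+1+(t-u)(t+u-1)$, we have
$$(u+t)\big(\kappa(u,t)+\kappa(t,u)-\tfrac12\big)=\tfrac12\alpha(u)(1-u)^2+\tfrac12\alpha(t)(1-t)^2+\big(\alpha(u)-\alpha(t)\big)(t-u)(t+u-1).$$
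Assume $u\le t$. If $u\ge1$, the last term is nonnegative because $\alpha$ decreases on $[1,\infty)$. If $t\le1$, then
$$0\le\alpha(t)-\alpha(u)\le\frac14-\alpha(u)=\frac{(1-u)^2}{4(1+u)^2},\qquad(t-u)(t+u-1)\le u,$$
so the last term is at least $-\alpha(u)(1-u)^2/4$. This proves (8).

Fix $y$. Put $u(z):=V(z)/V(y)$ and $Y:=u(\Phi_m)\mathbb 1_{\sigma_C\ge m}$. The drift inequality gives $\mathbb E_yY\le\lambda^m$, and
$$W(\Phi_m)\le\int\frac{Y}{Y+u}\,d\mu+\mu(\mathcal X)\mathbb 1_{\sigma_C<m}.$$
For $t\ge0$ we have the identity
$$\frac1{1+u}-\frac t{t+u}=\alpha(u)\Big(1-t+\frac{(t-1)^2}{t+u}\Big).$$
It follows that $W(y)-P^mW(y)+\mu(\mathcal X)h(y)\ge I$, where
$$I:=(1-\lambda^m)\int\alpha(u)\,d\mu+\mathbb E_y\int\alpha(u)\frac{(Y-1)^2}{Y+u}\,d\mu.$$

Let $\xi$ be the image under $u$ of $\mu\wedge\mathbb P_y(\Phi_m\in\cdot\,,\sigma_C\ge m)$, and let $q$ be its mass. Then $\omega(y)-h(y)\le q\le\omega(y)$. Both the law of $Y$ and the image of $\mu$ under $u$ dominate $\xi$. Hence, if $q>0$, (8) gives
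$$I\ge\frac{\psi(q)}{q^2}\iint\kappa(u,t)\,\xi(du)\xi(dt)\ge\frac{\psi(q)}{4q^2}\Big(\xi((0,1])^2+\xi((1,\infty))^2\Big)\ge\frac{\psi(q)}8.$$
The final bound also holds if $q=0$.

Lastly, $\psi$ is Lipschitz on $[0,\omega(y)]$ with constant $2\omega(y)\le2\mu(\mathcal X)$. So $\psi(q)\ge\psi(\omega(y))-2\mu(\mathcal X)h(y)$, and (7) follows. $\square$

### 4.2. A Hilbert-valued test function

Put
$$s:=\frac{\epsilon^2}{2000(\epsilon+m\delta)},\qquad\text{so that}\qquad r=\frac{s\delta_*}5.$$
The number $\epsilon m\delta/(\epsilon+m\delta)$ is at most $\epsilon$. It is also at most $m\delta/(1+m\delta)\le1-\lambda^m$. Therefore
$$s\le\frac1{2000},\qquad ms\delta\le\frac{\psi(\epsilon)}{2000}\le\frac{\epsilon}{2000},\qquad mr\le10^{-4}. \tag{9}$$

Fix a measurable $g:\mathcal X\to[0,1]$ and an integer $N\ge0$. Define the summable weights
$$w_k:=(1-r)^{-(k\wedge N)}\,(4/5)^{(k-N)^+/m},\qquad k\ge0.$$
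They satisfy $w_0=1$, $(1-r)w_{k+1}\le w_k$, and $w_k\le\frac54w_{k+j}$ for $0\le j\le m$. Set
$$f(y):=\big(\sqrt{w_k}\,P^kg(y)\big)_{k\ge0},\qquad G(x,x'):=|f(x)-f(x')|_2^2,$$
where $|\cdot|_2$ is the norm of square-summable sequences. The kernel $P$ acts on $f$ coordinatewise. Finally, let
$$v(y):=\int P(y,dz)\,|f(z)-Pf(y)|_2^2,\qquad v_j:=\sum_{i=0}^{j-1}P^iv,\qquad v_0:=0.$$
All these functions are bounded.

**Lemma 10.** *For all $x,x',y$ and $j\ge1$,*
$$|P^jf(x)-P^jf(x')|_2^2\ge(1-jr)G(x,x')-j, \tag{10}$$
$$\bar PG\ge(1-r)G-1+v\oplus v, \tag{11}$$
$$\int P^m(y,dz)\,|f(z)-P^mf(y)|_2^2\le\tfrac54v_m(y), \tag{12}$$
$$v_{2m}(y)\ge h(y)\inf_Cv_m. \tag{13}$$

*Proof.* Let $c_k:=(P^kg(x)-P^kg(x'))^2\le1$. The left side of (10) equals
$$\sum_{k\ge j}w_{k-j}c_k\ge(1-r)^j\sum_{k\ge j}w_kc_k\ge(1-r)^jG(x,x')-j,$$
which proves (10).

By independence of the two coordinates, $\bar PG(x,x')=|Pf(x)-Pf(x')|_2^2+v(x)+v(x')$. With (10), this gives (11).

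Write $\operatorname{var}\varphi:=P(\varphi^2)-(P\varphi)^2$, so that $v=\sum_kw_k\operatorname{var}(P^kg)$. By telescoping, the left side of (12) equals
$$\sum_{i=0}^{m-1}P^i\Big[\sum_kw_k\operatorname{var}(P^{k+m-1-i}g)\Big](y).$$
Each bracket is at most $\frac54v$, which gives (12).

Finally, the strong Markov property gives $v_{2m}(y)\ge\mathbb E_y[\mathbb 1_{\sigma_C<m}\,v_m(\Phi_{\sigma_C})]$, and hence (13). $\square$

### 4.3. Proof of Theorem 1

*Step 1: the drift of $U$.* Off $C$ we have $V\ge\lambda^{-1}\inf_{\mathcal X}V$. So $C$ is nonempty and $\inf_CV=\inf_{\mathcal X}V$. By (1),
$$U-\bar PU\ge\delta(U-1)-(\delta-\delta_*)\,(\mathbb 1_C\oplus\mathbb 1_C).$$
Off $D\times D$, we have $U\ge2$ and at most one coordinate lies in $C$. There the right side is at least $\delta_*(U-1)\ge\delta_*U/2$. On $D\times D$ it is at least $\delta_*U/2-2\delta$. Thus
$$U-\bar PU\ge\tfrac12\delta_*U-2\delta\,\mathbb 1_{D\times D}. \tag{14}$$

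*Step 2: reduction.* Let $M:=\sup G/(1+sU)$, which is finite. It suffices to prove that
$$M\le\frac4{s\delta_*}=\frac4{5r}. \tag{15}$$
Indeed, (15) gives $G\le M(1+s)U\le U/r$. Keeping the terms $k\le N$ of $G$ and letting $N\to\infty$ gives (5). Keeping one term of (5) and taking the supremum over $g$ gives (6).

Suppose then that (15) fails, and put $\zeta:=\frac12(s\delta_*M/4-1)>0$. By (9),
$$\zeta\le M/16000,\qquad m\le ms\delta_*M/4\le M/8000. \tag{16}$$

*Step 3: choice of the measure.* Choose $a\in C$ with $v_m(a)\le\inf_Cv_m+\zeta$. Define
$$F:=\{z:|f(z)-P^mf(a)|_2^2\ge M/8\},\qquad\mu:=P^m(a,\cdot\cap F).$$
By (12) and Chebyshev's inequality, $M\mu(\mathcal X)\le10\,v_m(a)$. With (13), this gives
$$M\mu(\mathcal X)\,h\le10\,(v_{2m}+\zeta). \tag{17}$$
So the variance created after a visit to $C$ controls the negative term in (7).

Let $W$ and $\omega$ be associated with $\mu$ as in Lemma 9, and set
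$$Z:=\frac1{2m}\sum_{j=0}^{2m-1}v_j-\frac M{50m}\sum_{j=0}^{m-1}P^jW,\qquad\Xi:=\frac{v_{2m}}4+\frac{M\psi(\omega)}{400}.$$
Then $-M/50\le Z\le v_{2m}$. Since $v+Pv_j=v_{j+1}$, (7) and (17) give
$$v+PZ-Z=\frac{v_{2m}}{2m}+\frac M{50m}(W-P^mW)\ge\frac{\Xi-\zeta/4}m. \tag{18}$$

*Step 4: the maximum principle.* The function
$$H:=G+Z\oplus Z-sMU$$
is bounded above. Along a sequence on which $G/(1+sU)\to M$, the function $U$ stays bounded, because $G$ is bounded and $M>0$. Hence $G-sMU\to M$ along this sequence, and $\sup H\ge0.96M$.

Choose $(x,x')$ with $H(x,x')\ge\sup H-\zeta$. At this point $\bar PH-H\le\zeta$. Moreover,
$$rG\le rM(1+s)U\le s\delta_*MU/4.$$
Adding (11), (14) and (18) with the weights in $H$, and using $U\ge1$, we obtain
$$\zeta\ge\frac{\Xi(x)+\Xi(x')}m-\frac\zeta2+\Big(\frac{s\delta_*M}4-1\Big)-2s\delta M\,\mathbb 1_{D\times D}(x,x').$$
The term in parentheses equals $2\zeta$, and $\Xi\ge0$. This forces $(x,x')\in D\times D$ and, by (9),
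$$\Xi(x)+\Xi(x')\le2ms\delta M\le M\psi(\epsilon)/1000.$$
In particular,
$$v_{2m}(x)+v_{2m}(x')\le\epsilon M/250, \tag{19}$$
$$\psi(\omega(x))+\psi(\omega(x'))\le0.4\,\psi(\epsilon). \tag{20}$$

*Step 5: use of A1.* From $Z\le v_{2m}$, (16) and (19),
$$G(x,x')\ge H(x,x')-M/250\ge0.955M.$$
Then (10), (9) and (16) give $|P^mf(x)-P^mf(x')|_2^2\ge0.95M$. By the triangle inequality, some $y\in\{x,x'\}$ satisfies
$$|P^mf(y)-P^mf(a)|_2\ge0.487\sqrt M.$$
For $z\notin F$ we have $|f(z)-P^mf(a)|_2\le0.354\sqrt M$, and therefore
$$|f(z)-P^mf(y)|_2^2\ge0.133^2M\ge M/60.$$
By Chebyshev's inequality, (12) and (19),
$$P^m(y,F^c)\le75\,v_m(y)/M\le0.3\,\epsilon.$$
Since $a\in C$ and $y\in D$, condition A1 gives
$$\omega(y)=\big(P^m(y,\cdot)\wedge P^m(a,\cdot)\big)(F)\ge0.7\,\epsilon.$$
Hence $\psi(\omega(y))\ge0.49\,\psi(\epsilon)$, which contradicts (20). This proves (15) and the theorem. $\square$

## 5. PROOFS: THE REMAINING STATEMENTS

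### 5.1. Proofs of Corollaries 2 and 4

For Corollary 2, take $\lambda\in(\lambda_0,1)$ and $V(x):=\mathbb E_x\lambda^{-\sigma_C}$. This function is finite and satisfies $PV=\lambda V$ off $C$. So A1-2 hold with $m=1$, $D=\mathcal X$ and some finite $b$. An eigenfunction for $z\ne1$ is nonconstant, so (6) gives $|z|^2\le1-r$. Now let $\lambda$ decrease to $\lambda_0$.

For Corollary 4 we use a standard passage from total variation norm to $V$-norm (compare Jerison, 2019, Section 4). Put $\mu_n:=P^n(x,\cdot)-P^n(x',\cdot)$. Since $|\mu_{n+1}|\le|\mu_n|P$,
$$\|\mu_{n+1}\|_V\le\lambda\|\mu_n\|_V+b\|\mu_n\|_{\rm TV}.$$
With $\rho:=(1-r)^{1/2}\ge\lambda+\delta/2$, we have $\sum_{k<n}\lambda^{n-1-k}\rho^k\le2\rho^n/\delta$. Iterating the inequality and inserting (6) gives the result. $\square$

### 5.2. Proof of (2)

For completeness, we recall Fort's argument in the form of an induction. Put $\hat U:=(V\oplus V)/2$ and $c_n(x,x'):=|P^ng(x)-P^ng(x')|$, where $0\le g\le1$. We claim that
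$$c_n\le\beta_*^{-\tau(n-m+1)}\hat U^\tau.$$
This is clear for $n<m$. Let $n\ge m$.

Off $\Delta$, (1) gives $\bar P\hat U\le\beta_*^{-1}\hat U$. The claim then follows from $c_n\le\bar Pc_{n-1}$ and Jensen's inequality.

For $(x,x')\in\Delta$, subtract a common minorant of mass $\epsilon$ from the two $m$-step laws. Let $R$ be the product of the normalized remainders. Then $c_n(x,x')\le(1-\epsilon)R(c_{n-m})$. Since $B-\lambda^m\ge b\ge\epsilon$,
$$(1-\epsilon)R(\hat U)\le\lambda^m\hat U(x,x')+B-\lambda^m-\epsilon\le(B-\epsilon)\hat U(x,x').$$
The claim follows from Jensen's inequality and $(1-\epsilon)(\beta_*^mJ)^\tau\le1$.

For $m=1$, the induction removes one kernel at a time, so it does not require the kernels to be equal. $\square$

### 5.3. Proof of Theorem 5

*Lower bound.* We have $\delta/2\le\delta_*\le\ln\beta_*\le\ln(1/\lambda)\le2\delta$. Since $B\ge2$, we also have $\ln J\le\ln(2B)\le2\ln B$. Thus (2) and Theorem 1 give, respectively,
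$$\gamma(P)\ge\frac{\epsilon\delta}{4(m\delta+\ln B)},\qquad\gamma(P)\ge\frac{\epsilon\delta}{40000\,(1+m\delta/\epsilon)}.$$

*Upper bound.* Let $\gamma_0$ be the smallest of the bounds in Proposition 6 whose provisos hold. Then
$$\frac{\epsilon\delta}{\gamma_0}\ge\max\Big\{\frac{m\delta}2,\ \frac18,\ \frac{\delta\ell}{16}\Big\}.$$
Indeed, the three terms come from the three chains. If $\delta>1/4$, the second term is dominated by the first, and if $L<2m$, so is the third.

Since $\ell\ge L+1$, we have $\delta\ell\ge\frac12\min\{\ln B,m\delta/\epsilon\}$. Therefore
$$\Lambda\le m\delta+1+\min\{\ln B,m\delta/\epsilon\}\le(2+8+32)\,\frac{\epsilon\delta}{\gamma_0},$$
and $\Gamma\le\gamma_0\le42\,\epsilon\delta/\Lambda$. $\square$
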